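# Globally Optimal Distortion Estimation in Near-Linear Time for Local Warp Bases

Claude

*Autonomous unpublished manuscript*

**Abstract** Recovering a nonrigid warp from a template and a distorted copy is a nonconvex problem in $d$ parameters. Data-driven descent solves it globally when image distances and parameter distances agree up to a factor $\kappa$. Its guaranteed cost is exponential in $d$, as is that of its hierarchical successor. We show that for locally supported bases, such as B-splines, the exponent $d$ can be replaced by $\kappa^2$. Our algorithm reaches error $\epsilon$ on an image of $n$ pixels in $2^{O(\kappa^2)}\,n\,\mathrm{polylog}(d)\log(1/\epsilon)$ operations. It needs the Lipschitz condition only on the whole image, and it tolerates arbitrary noise. We also show that the exponent is essentially optimal. Replacing $\kappa^2$ by $\kappa^{2-\delta}$, or extending the bound to arbitrary bases, would solve satisfiability of circuits of size $N$ in randomized time $\exp(N^{1-\Omega(1)})$.

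## 1 Introduction

A moving water surface or a folded cloth distorts each part of an image differently, so a faithful model needs hundreds or thousands of parameters. Given a template $T$ and a distorted image $I_{\mathbf p}$, we want to find $\mathbf p\in\mathbb R^d$ without a good initial guess.

Tian and Narasimhan [1] gave an algorithm with a global guarantee for this task. They assume that the map from images to parameters is bi-Lipschitz with constants $L_1\le L_2$ on the ball $\|\mathbf p\|\le r_0$. They also assume $2RL_2+\beta<1$, where $R$ measures the error of undoing a warp and $\beta>0$ sets the sampling density. With $\kappa=L_2/L_1$, their algorithm uses on the order of $(\kappa/\beta)^d\log(r_0/\epsilon)$ training images. They name the remaining exponential factor as a problem for future work and suggest local distortion models as a way to reduce it.

In this work we remove that factor for local models. We bound the *total computation*, including all preprocessing.

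*First*, suppose the bases are attached to an $\ell\times\ell$ grid, with a bounded number at each site. Theorem 1 gives error $\epsilon$ in

$$n\,\mathrm{polylog}(d)\,\big(1+\kappa^2/\ell\big)^{O(\ell)}\log(\kappa r_0/\epsilon)$$

operations. The middle factor is at most $2^{O(\kappa^2)}$, so the time is near-linear when $\kappa$ is bounded. For every $\kappa$ it is also at most $(2\kappa)^{O(\sqrt d)}$ on a full grid. Any $d_0$ further bases, such as an affine part, cost a factor $O(\kappa)^{d_0}$.

*Second*, the condition on $R$ disappears for backward warps. The test image need not come from the model at all: the algorithm approaches the global minimum of the image error to within any prescribed factor greater than one.

*Third*, Theorem 2 shows that the powers in the exponents $\kappa^2$, $\sqrt d$ and $d_0$ cannot be lowered unless circuit satisfiability can be solved in randomized time $\exp(N^{1-\Omega(1)})$.

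The results are theoretical, and we report no experiments.

## 2 Related Work

**Generative approaches.** Lucas–Kanade [3] and B-spline registration [4] descend on the image error and may stop at a local minimum. Vural and Frossard [5] bound the basin of attraction for translations.

**Data-driven approaches.** The closest results are [1] and its hierarchical version [2]. The latter uses $O(C_1^d+C_2\log 1/\epsilon)$ samples under relaxed Lipschitz conditions on patches at every level. That bound is still exponential in $d$. We impose no condition on individual patches.

**Stable inverse problems.** Alberti and Santacesaria [6] derive global reconstruction from Lipschitz stability by searching a lattice and then iterating locally. The lattice is exponentially large in the dimension. Wang [7] obtains polynomial time for inverse problems whose governing PDE is linear in the unknown coefficient. The warping equation is not linear in its unknown.

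**Decomposition methods.** Our algorithm borrows the shifting technique [8, 9], nested dissection [10], shifted quadtrees [11] and list trimming [13]. To avoid a logarithm in the exponent, we represent large separators coarsely and small ones finely. Kisfaludi-Bak, Nederlof and Węgrzycki [12] made a related trade for Euclidean TSP.

**Hardness.** Elastic matching is NP-complete without a stability promise [14]. Our reduction uses a row-and-column layout as in Marx [15], and the arithmetization and routing of algebraic PCPs [16, 17]. Strong PCPs [18] control the distance from an assignment to a solution, whereas the Lipschitz condition concerns *every pair* of assignments. We make a map injective by letting it reveal each input that it rejects, a device familiar from worst-case one-way functions [19].

## 3 Distortion Model

The template $T:\mathbb R^2\to\mathbb R$ and the bases $B(\mathbf x)=[\mathbf b_1(\mathbf x),\dots,\mathbf b_d(\mathbf x)]$ are known. At each of $n\ge d$ pixels $\mathbf x$,

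$$I_{\mathbf p}(\mathbf x)=T(\mathbf x+B(\mathbf x)\mathbf p).\tag{1}$$

This is the backward model of [1]. Forward warps are treated in Section 7. Norms are Euclidean. An arithmetic operation or an evaluation of $T$ has unit cost.

The parameter set $P$ is either the ball $\|\mathbf p\|\le r_0$ or a closed axis-parallel box that contains $0$ and lies in this ball. We assume the Lipschitz condition of [1], with known constants:

$$L_1\|I_{\mathbf p}-I_{\mathbf q}\|\le\|\mathbf p-\mathbf q\|\le L_2\|I_{\mathbf p}-I_{\mathbf q}\|\qquad(\mathbf p,\mathbf q\in P).\tag{2}$$

**Definition 1 (Layout)** A *layout* declares $d_0$ parameters *global* and places the others on the sites $\{1,\dots,\ell\}^2$, at most $m$ per site, where $\ell,m\ge1$. At each pixel, the non-global bases that do not vanish must belong to one $2\times2$ window of sites.

Every model has a layout with $d_0=d$. Bilinear splines have one with $d_0=0$ and $m=2$. Cubic B-splines have one with $d_0=0$ and $m=18$, obtained by grouping $3\times3$ control points into a site.

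The ratio $\kappa$ need not grow with $d$. Take $d_0=0$ and assign each pixel to its window. If Eqn. (2) holds between the pixels and the parameters of each window, then summing squares gives Eqn. (2) for the whole image with constants $L_1/2$ and $L_2$. We do not assume this stronger property.

For a test image $I$, write $E(\mathbf q)=\|I-I_{\mathbf q}\|$ and $E^*=\min_PE$.

## 4 Iterative Algorithm by Shifted Dissection

### 4.1 The Intuition

Like [1], we cover a ball around the current estimate with candidates, move to a good one, and shrink the ball. Any such cover has exponentially many points. We choose one that can be searched without being listed.

Freeze the parameters on every $k$-th row and column. For some position of these lines, they carry only an $O(1/k)$ share of the squared parameter error. By Eqn. (2), we can leave that share uncorrected for one iteration if $k$ is a large multiple of $\kappa^2$. The blocks between the lines then decouple.

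Each block is cut into four by a cross, and so on recursively. The first cross has $O(k)$ sites and also carries an $O(1/k)$ share of the error, so constant relative precision is enough there. Deeper crosses need more bits per site, but their sizes fall geometrically. A chain of nested crosses is therefore described by $O(k)$ bits.

### 4.2 The Algorithm

Fix a rate $0<\gamma\le1/2$. Put $\bar\kappa=\kappa/\gamma$ and $\theta=1/(16\bar\kappa)$. Let $k=2^h$ be the least power of two with $k\ge8/\theta^2$.

**Lattices.** For $a>0$ and $M\ge1$, let

$$\mathcal N(s,a,M)=\{a s^{-1/2}\mathbf z:\ \mathbf z\in\mathbb Z^s,\ \|\mathbf z\|_1\le Ms\}.$$

For $s=0$ it consists of the empty vector. Its size is at most $2^s\binom{\lfloor Ms\rfloor+s}{s}\le(11M)^s$. If $\|\mathbf v\|\le aM$, rounding each coordinate toward zero gives a point of this set within distance $a$ of $\mathbf v$.

**Dissection.** For a shift $t\in\{0,\dots,k-1\}$, translate all sites by $(t,t)$. The *depth* of a site is the least $i\ge0$ such that $k2^{-i}$ divides one of its coordinates.

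For $1\le i\le h$, a *square of depth $i$* is an open square of the grid with spacing $2k2^{-i}$. We keep only squares that contain a parameter. The sites of depth $i$ in such a square form its *cross*, which has fewer than $4k2^{-i}$ sites. Squares of depth 1 are *blocks*.

**Candidates.** The set $\mathcal C$ consists of all vectors obtained as follows.

1. Choose a shift, and set the coordinates of depth 0 to zero.
2. Choose the global coordinates from $\mathcal N(d_0,\theta/2,2/\theta)$.
3. For each block, choose a scale $\sigma$ from $\Sigma=\{2^{1-j}/\sqrt k:\ 0\le j\le\lceil\log_4d\rceil\}$.
4. For each cross in that block, of depth $i$ and with $s$ parameters, choose its coordinates from $\mathcal N(s,4^{-i}\sigma,8^i)$.

**Algorithm 1** Shifted dissection

> **Input:** a test image $I$. Set $\mathbf q_0=0$.
>
> **For** $j=0,\dots,K-1$:
>
> 1. Set $e=E(\mathbf q_j)$. If $e=0$, output $\mathbf q_j$. Otherwise set $r=4\min(L_2e,r_0)$.
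> 2. Find a near-minimizer $\mathbf q'$ of $E$ on $P\cap(\mathbf q_j+r\mathcal C)$ by the search of Lemma 3.
> 3. Let $\mathbf q_{j+1}$ be whichever of $\mathbf q'$ and $\mathbf q_j$ has smaller error.
>
> **Output:** $\mathbf q_K$.

## 5 Global Optimality

The analysis has three parts: $\mathcal C$ covers the unit ball, each chain of crosses has few choices, and $\mathcal C$ can be searched quickly.

### 5.1 The covering property

**Lemma 1** *If $\|\mathbf v\|\le1$, there is $\hat{\mathbf v}\in\mathcal C$ such that $\|\hat{\mathbf v}-\mathbf v\|\le\theta$ and each $\hat v_j$ lies between $0$ and $v_j$.*

*Proof* Let $U=\sum_j4^{-\mathrm{depth}(j)}v_j^2$, summed over the non-global parameters. Under a uniform shift, a site has depth $i$ with probability at most $2^{i+1}/k$. So $U$ has mean at most $4/k$, and we fix a shift with $U\le4/k$. Write $U=U_0+\sum_SU_S$, separating depth 0 from the blocks $S$.

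For block $S$, take the least $\sigma\in\Sigma$ with $\sigma^2\ge U_S$. Then $\sigma^2\le4U_S+4/(kd)$. On a cross of depth $i$ in $S$, the vector $\mathbf v$ has norm at most $2^i\sigma$. It therefore rounds toward zero into the prescribed lattice, with error at most $4^{-i}\sigma$. There are at most $4^{i-1}$ such crosses, so the squared error in $S$ is at most

$$\sum_{i\ge1}4^{i-1}16^{-i}\sigma^2=\sigma^2/12.$$

There are at most $d$ blocks. After rounding the global coordinates too, the total squared error is at most

$$\frac{\theta^2}{4}+U_0+\frac13\sum_SU_S+\frac1{3k}\le\frac{\theta^2}4+\frac5k\le\theta^2.\qquad\square$$

### 5.2 The cost of the search

**Lemma 2** *Fix a shift and a scale. The number $\Pi$ of joint choices on the crosses of a chain of nested squares satisfies $\log\Pi=O(m\ell\log(1+k/\ell))$.*

*Proof* Let the cross of depth $i$ have $s_i\le4mk2^{-i}$ parameters. Then $\Pi\le88^{\sum_i is_i}$. If $k\le\ell$, we have $\sum_iis_i\le8mk\le8m\ell\log_2(1+k/\ell)$.

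If $k>\ell$, put $i_0=\lfloor\log_2(k/\ell)\rfloor$. A site of depth at most $i_0$ has a coordinate divisible by $k2^{-i_0}\ge\ell$. All such sites lie in one row and one column. Hence

$$\sum_iis_i\le2m\ell i_0+4mk(i_0+2)2^{-i_0}\le10m\ell(i_0+2).\qquad\square$$

**Lemma 3** *Let $\mathcal E\ge0$ be a function whose square is a sum of one nonnegative term per pixel. Suppose each term depends only on the global parameters and one $2\times2$ window, and costs $O(d_0+m)$ operations. Given $\mathbf q$ and $r,e>0$, there is a search that uses at most*

$$C\,n\log^C(2d)\,(C\bar\kappa)^{d_0}\big(1+\bar\kappa^2/\ell\big)^{Cm\ell}\tag{3}$$

*operations, with $C$ an absolute constant, and has the following property. If $\mathbf z\in P\cap(\mathbf q+r\mathcal C)$ and $\mathcal E(\mathbf z)\le3e/2$, it returns $\mathbf q'\in P\cap(\mathbf q+r\mathcal C)$ with $\mathcal E(\mathbf q')\le\mathcal E(\mathbf z)+\gamma e/2$.*

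The search recurses on the squares. It tracks the parameter norm along with the error, because Eqn. (2) says nothing outside $P$. Appendix A gives the proof.

### 5.3 The convergence theorem

**Theorem 1 (Global convergence of Alg. 1)** *Assume Eqn. (2). For every image $I$, each iteration costs at most the quantity in Eqn. (3), and*

$$E(\mathbf q_K)\le\frac{E^*}{1-\gamma}+\frac{\gamma^Kr_0}{L_1}.\tag{4}$$

*If $\|I-I_{\mathbf p}\|\le\eta$ for some $\mathbf p\in P$, then*

$$\|\mathbf q_K-\mathbf p\|\le3L_2\eta+\kappa\gamma^Kr_0.\tag{5}$$

*In particular, for $d_0=0$, $\gamma=1/2$ and $\epsilon\le r_0/2$, the parameter error is at most $3L_2\eta+\epsilon$ after*

$$2^{O(m\kappa^2)}\,n\log^{O(1)}(2d)\,\log(\kappa r_0/\epsilon)$$

*operations. The algorithm does not need to know $\eta$.*

The proof, in Appendix A, shows that each iteration leaves an error of at most $E^*+\gamma E(\mathbf q_j)$.

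## 6 Optimality of the Exponents

Information can cross a line of $k$ sites along about $k$ separate wires. This suggests that a model with ratio $\kappa$ can hide a search problem on about $\kappa^2$ bits. The next theorem confirms it.

**Theorem 2 (Hard instances)** *Fix $\delta>0$. A Boolean circuit of size $N$ with exactly one satisfying input can be converted in polynomial time into an instance of either of the following kinds:*

*(a) a local instance, with $d_0=0$, $m=1$, $d=\ell^2$, and both $\ell$ and $\kappa^2$ in $O(N^{1+\delta})$;*

*(b) an instance with unrestricted bases, $d=O(N^{1+\delta})$ and $\kappa=O(N^\delta)$.*

*In both cases, Eqn. (2) holds on a ball $P$ of radius $O(d)$, every warp with parameters in $P$ is a diffeomorphism, and the test image is exactly $I_{\mathbf p}$ for some $\mathbf p\in P$. Any estimate within $1/3$ of $\mathbf p$ yields the satisfying input.*

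The proof is in Appendix B. Below, running times refer to Turing machines, possibly randomized, and omit factors polynomial in the size of the instance.

**Corollary 1** *If local instances can be solved in time $\kappa^{O(1)}$, then $\mathrm{NP}=\mathrm{RP}$. Next, let $a>0$ and suppose that*

- *local instances can be solved in time $\exp(O(\kappa^{2a}))$, or*
- *local instances can be solved in time $(2\kappa)^{O(d^{a/2})}$, or*
- *all instances can be solved in time $\exp(\kappa^{O(1)}d^{a})$.*

*Then circuit satisfiability can be solved in randomized time $\exp(O(N^{a+\delta}))$ for every $\delta>0$.*

*Proof* Adding a pairwise independent hash constraint of random length makes a satisfiable circuit uniquely satisfiable with probability $\Omega(1/N)$ [20]. With affine Toeplitz hashing and fast polynomial multiplication, the new circuit has size $N\log^{O(1)}N$. Apply Theorem 2 with a small enough $\delta$, run the assumed algorithm up to its time bound, and check the resulting input. Repeat $O(N)$ times. $\square$

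Theorem 1 attains $a=1$ in all three forms.

## 7 Extensions to Algorithm 1

The proof of Eqn. (4) uses Eqn. (2) only through two inequalities. For a minimizer $\mathbf p^*$ of $E$ and all $\mathbf q\in P$,

$$\|\mathbf q-\mathbf p^*\|\le2L_2E(\mathbf q),\qquad E(\mathbf q)\le E^*+\|\mathbf q-\mathbf p^*\|/L_1.\tag{6}$$

**Forward warps.** Suppose $I=I_{\mathbf p}$ is defined by $I_{\mathbf p}(\mathbf x+B(\mathbf x)\mathbf p)=T(\mathbf x)$ and can be evaluated anywhere. The pull-back of [1] is $H(I,\mathbf q)(\mathbf x)=I(\mathbf x+B(\mathbf x)\mathbf q)$. Assume Eqn. (2) on $P-P$, and assume their bound $\|H(I_{\mathbf p},\mathbf q)-I_{\mathbf p-\mathbf q}\|\le R\|\mathbf p-\mathbf q\|$ on $P$. Then $E(\mathbf q)=\|H(I,\mathbf q)-T\|$ has the form required in Lemma 3, and

$$(1/L_2-R)\|\mathbf p-\mathbf q\|\le E(\mathbf q)\le(1/L_1+R)\|\mathbf p-\mathbf q\|.$$

So the noiseless case of Theorem 1 holds whenever $RL_2<1$, with $\kappa$ replaced by $(\kappa+RL_2)/(1-RL_2)$. Under the condition $2RL_2<1$ of [1], this is at most $2\kappa+1$.

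**Bases with small tails.** Let $T$ be $Q$-Lipschitz. Suppose $\bar B$ has a layout and $\|B-\bar B\|\le1/(32QL_2)$ as operators $\mathbb R^d\to\mathbb R^{2n}$. Take $\gamma=1/4$. At the iterate $\mathbf q$, search with the error $\mathcal E(\mathbf q')$ of the image $T(\mathbf x+B(\mathbf x)\mathbf q+\bar B(\mathbf x)(\mathbf q'-\mathbf q))$.

By Eqn. (2), $|\mathcal E-E|\le(e+E)/32$ on $P$. The point $\mathbf z$ in Eqn. (7) below has $E(\mathbf z)\le E^*+e/8$, so $\mathcal E(\mathbf z)\le E^*+e/5$. Lemma 3 gives $\frac{31}{32}E(\mathbf q')\le E^*+0.36e$. Since $E^*\le e$, we get $E(\mathbf q')\le E^*+e/2$. Thus Eqns. (4) and (5) hold with rate $1/2$, at an extra cost of $O(nd)$ per iteration.

## 8 Limitations and Future Work

The constants in Eqn. (3) are large. When all parameters are global, the bound has the same form as that of [1] with a worse base. We treat Euclidean norms, while [1] allows other image norms.

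The hard instances use templates with detail finer than the pixel spacing, and we do not claim that they satisfy the pull-back bound. Corollary 1 also leaves room for an improvement by a factor $\kappa^{o(1)}$ in the exponent. It remains open here whether particular dense bases, such as low-frequency Fourier modes, admit polynomial time for bounded $\kappa$.

## Appendix A: Proof of Convergence

*Proof of Lemma 3* Write $P=\{\mathbf q':\sum_j\phi_j(q'_j)\le r_0^2\}$. For the ball, $\phi_j(y)=y^2$. For a box, $\phi_j$ is $0$ on the $j$-th interval and $+\infty$ elsewhere. We try every shift and every choice of global coordinates, so fix both.

**Decomposition.** Two squares are either nested or separated by an integer grid line. Sites in disjoint squares therefore differ by at least 2 in some coordinate. Hence the crosses that meet one $2\times2$ window belong to nested squares.

Charge each pixel to the smallest square whose cross carries a parameter of its window. The pixel's term is determined by the choices on that cross and on the crosses of its ancestors. The terms of uncharged pixels are constant.

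Put $\tau=(\gamma e/4)^2/d$. Fix a square $S$, a scale, and choices on the crosses of the ancestors of $S$. A *partial solution* is a choice on all crosses inside $S$. It has two attributes:

- its *cost*, the sum of the terms charged to $S$ and its descendants, plus $\tau$ for each parameter in $S$;
- its *load*, the sum of $\phi_j(q'_j)$ over the parameters in $S$.

Once the cross of $S$ is chosen, both attributes add over the children of $S$. They also add over blocks.

**The search.** Let $J=h+1+\lceil\log_2d\rceil$ and $\xi=\gamma/(8J)$. To *trim* a list, first discard entries of cost above $4e^2$. Then divide $[\tau,4e^2]$ into intervals of ratio $1+\xi$, and keep one entry of least load in each. A trimmed list has length at most $\Lambda=O(\xi^{-1}\log(2d/\gamma))$.

To compute the list of $S$, try each choice on its cross and recursively compute the lists of its children. Form all combinations of one entry per child, take the union over the choices, and trim. For each block, take the union of its lists over the scales and trim. Combine the block lists in pairs along a balanced binary tree, trimming each time. Among all complete candidates obtained that lie in $P$, return one with least $\mathcal E$.

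**Accuracy.** Follow the shift, scales and choices that produce $\mathbf z$. By induction, after $j$ levels of trimming, each corresponding list has an entry with no greater load than the matching part of $\mathbf z$, and with at most $(1+\xi)^j$ times its cost. The cutoff never removes such an entry, because $j\le J$ and

$$(1+\xi)^J\big(\mathcal E(\mathbf z)^2+d\tau\big)\le\exp(1/16)\big(\tfrac94+\tfrac1{64}\big)e^2<4e^2.$$

So some final candidate $\mathbf q'$ lies in $P$ and satisfies

$$\mathcal E(\mathbf q')\le\exp(\gamma/16)\big(\mathcal E(\mathbf z)+\gamma e/4\big)\le\mathcal E(\mathbf z)+\frac{\gamma e}4+\frac\gamma8\cdot\frac{13e}8\le\mathcal E(\mathbf z)+\frac{\gamma e}2.$$

**Time.** There are at most $k(22/\theta)^{d_0}$ outer choices and $hd$ squares. For each outer choice, a square is handled once per scale and per joint choice on its chain of crosses. This is at most $|\Sigma|\Pi$ times.

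Each visit costs $O(d_0+m)$ per charged pixel, $O(1)$ per parameter on the cross, and $\Lambda^{O(1)}$ for the lists, whose entries are stored by pointers. The total is at most

$$(C\bar\kappa)^{d_0}\,\Pi\,m\,\bar\kappa^{O(1)}\,n\log^{O(1)}(2d).$$

Now apply Lemma 2. Since $k=O(\bar\kappa^2)$, Bernoulli's inequality gives $1+k/\ell\le(1+\bar\kappa^2/\ell)^{O(1)}$ and $m\bar\kappa^2\le(1+\bar\kappa^2/\ell)^{m\ell}$. This proves Eqn. (3). $\square$

*Proof of Theorem 1* Let $\mathbf p^*$ minimize $E$ on $P$. Eqn. (6) follows from Eqn. (2), the triangle inequality and $E^*\le E(\mathbf q)$. Consider an iterate $\mathbf q\in P$ with $e=E(\mathbf q)>0$. Eqn. (6) and the diameter of $P$ give $\|\mathbf p^*-\mathbf q\|\le r/2$.

If $P$ is a box, put $\mathbf p'=\mathbf p^*$. If $P$ is the ball, put $\mathbf p'=(1-\theta r/r_0)\mathbf p^*$, noting that $\theta r\le r_0$. In both cases $\|\mathbf p'-\mathbf p^*\|\le\theta r$ and $\|\mathbf p'-\mathbf q\|\le r$.

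Apply Lemma 1 to $(\mathbf p'-\mathbf q)/r$. It gives $\mathbf z\in\mathbf q+r\mathcal C$ with $\|\mathbf z-\mathbf p'\|\le\theta r$. This point lies in $P$. For a box, each of its coordinates lies between those of $\mathbf q$ and $\mathbf p^*$. For the ball, $\|\mathbf p'\|\le r_0-\theta r$. By Eqn. (6),

$$E(\mathbf z)\le E^*+2\theta r/L_1\le E^*+8\theta\kappa e=E^*+\gamma e/2.\tag{7}$$

This is at most $3e/2$. Lemma 3 with $\mathcal E=E$ therefore yields

$$E(\mathbf q_{j+1})\le E^*+\gamma E(\mathbf q_j).$$

Iterating from $E(0)\le E^*+r_0/L_1$ gives Eqn. (4). If $\|I-I_{\mathbf p}\|\le\eta$, then $E^*\le\eta$ and $\|\mathbf q_K-\mathbf p\|\le L_2(E(\mathbf q_K)+\eta)$, which gives Eqn. (5). The last claim follows from $(1+y/\ell)^\ell\le\exp(y)$. $\square$

## Appendix B: Construction of the Hard Instances

We first build a constraint system that distinguishes every pair of partial assignments. We then reduce its alphabet, lay it out on a graph, and turn the graph into an image. Auxiliary letters are reused in this appendix.

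**Definition 2 (Rigidity)** A *discord* of a constraint system is a set $\Delta$ of variables with two assignments $z,z'$ on $\Delta$ that differ at every variable. A constraint that meets $\Delta$ *detects* the discord if no single assignment to its remaining variables satisfies it together with both $z$ and $z'$. The system is *$\lambda$-rigid*, for $0<\lambda\le1$, if every discord is detected by at least $\lambda|\Delta|$ constraints.

The *degree* of a system is the largest number of constraints that contain one variable. We use two published results.

**Routing** [21]. For a finite set $\mathbb H$, every permutation of $\mathbb H^\nu$ is a product of $2\nu-1$ permutations, each of which changes only one fixed coordinate. The factors can be found in polynomial time.

**Tensor test** ([23], strengthening [22], with the hyperplane test iterated down to dimension two). For each $\nu\ge3$ there is a constant $c_\nu$ with the following property. Let $\mathsf C$ be a linear code of relative distance at least $1/2$. The relative distance of a $\nu$-dimensional array from $\mathsf C^{\otimes\nu}$ is at most $c_\nu$ times the mean relative distance of its axis-parallel planes from $\mathsf C^{\otimes2}$.

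### B.1 A rigid system

**Lemma 4** *Fix $\nu\ge3$. A uniquely satisfiable circuit of size $N$ can be converted in polynomial time into a system with $O_\nu(N)$ constraints and a unique solution, which contains the satisfying input. For some $t=O_\nu(N^{C/\nu})$ with $C$ absolute, the system is $1/t$-rigid, its degree is at most $t$, and each constraint has a Boolean circuit of size at most $t$.*

*Proof* We may assume that the circuit consists of $N$ NAND gates, each with three ports. Let $h$ be the least multiple of 3 with $h^\nu\ge3N$. Take a prime field $\mathbb F$ with $C_\nu h\le|\mathbb F|\le2C_\nu h$, and a subset $\mathbb H$ of size $h$. The constant $C_\nu$ will be chosen large, so that $\zeta=3h/|\mathbb F|$ is small.

**Equations.** Place the ports in $\mathbb H^\nu$, with those of each gate on one line in direction 1. A table $f_0:\mathbb H^\nu\to\mathbb F$ holds their values. Require $f_0^2=f_0$, the equation of each gate, the value 1 at the output, and the value 0 at unused points.

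Let $\pi$ permute cyclically the ports that carry the same signal, and factor it as $\pi_1\circ\dots\circ\pi_{2\nu-1}$ by the routing theorem. Add tables $f_l$ with equations $f_l=f_{l-1}\circ\pi_l$ and $f_{2\nu-1}=f_0$. The solutions correspond bijectively to satisfying inputs.

These equations form $O(\nu)$ families. Each family has a direction $j$ and one equation, possibly trivial, for each $x\in\mathbb H^\nu$. That equation has degree at most two in the entries $f_l(x^{j\to a})$, $a\in\mathbb H$. Here $x^{j\to a}$ is $x$ with coordinate $j$ replaced by $a$. Interpolate its coefficients by polynomials in $x$ of individual degree below $h$. This gives an expression $\Psi(x)$ for all $x\in\mathbb F^\nu$.

**Identities.** Let $(R_jg)(x)=\sum_{a\in\mathbb H}\chi_a(x_j)g(x^{j\to a})$, where $\chi_a$ are the Lagrange polynomials of $\mathbb H$. Now regard the $f_l$ as functions on $\mathbb F^\nu$, and add functions $g_0,\dots,g_\nu$ for each family. Require

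$$f_l=R_jf_l,\qquad g_0=\Psi,\qquad g_j=R_jg_{j-1},\qquad g_\nu=0\qquad(1\le j\le\nu).\tag{8}$$

The first identities make $f_l$ the interpolant of its table. The others determine the $g_j$ and force $\Psi$ to vanish on $\mathbb H^\nu$. So Eqn. (8) has exactly one solution. Its $O(\nu^2)$ components have individual degree below $3h$. Each identity has a direction such that its instance at $x$ reads only the line through $x$ in that direction.

**The system.** There is one variable for each $x\in\mathbb F^\nu$, holding the values of all components at $x$. There is one constraint for each axis-parallel plane. It requires that every component have individual degree below $3h$ on the plane, and that all identities whose direction is parallel to the plane hold there. With coefficients hard-wired, its circuit has size $O_\nu(|\mathbb F|^{C})$ for an absolute $C$.

**Rigidity.** Consider a discord of density $\rho$ in $\mathbb F^\nu$, detected by a fraction $\omega$ of the planes. Call a plane *quiet* if it meets $\Delta$ and does not detect. On a quiet plane, $z$ and $z'$ extend to two distinct satisfying tuples that agree outside $\Delta$. By the degree bound, at most a $2\zeta$ fraction of the plane is outside $\Delta$. Likewise, any axis-parallel line of that plane which meets $\Delta$ has at most a $\zeta$ fraction outside $\Delta$.

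Let $\rho_L$ be the density of $\Delta$ on a line $L$. In each direction, all but a $\nu^2\omega$ fraction of the lines lie in a plane that does not detect. These lines satisfy $\rho_L(1-\rho_L)\le\zeta\rho_L$. The Efron–Stein inequality gives

$$\rho(1-\rho)\le\sum_{j}\mathbb E_{L\parallel j}\,\rho_L(1-\rho_L)\le\nu\zeta\rho+\nu^3\omega.$$

If $\rho\le1-2\nu\zeta$, it follows that $\omega\ge\zeta\rho/\nu^2$.

If $\rho>1-2\nu\zeta$, we claim that $\omega>\zeta$. Suppose otherwise. In the next two paragraphs, implied constants depend on $\nu$ but not on $\zeta$.

All but an $O(\zeta)$ fraction of the planes are quiet. Extend $z$ by zero outside $\Delta$. On each quiet plane it is $2\zeta$-close to a satisfying tuple. Apply the tensor test to each component, with the Reed–Solomon code of degree below $3h$. It shows that $z$ is $O(\zeta)$-close to a tuple $Z$ of polynomials of individual degree below $3h$.

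By Markov's inequality, all but an $O(\zeta)$ fraction of the planes are quiet and have $z=Z$ on at least half their points. On such a plane, $Z$ agrees with the satisfying tuple on a fraction at least $1/2-2\zeta>2\zeta$, so the two coincide. Thus $Z$ satisfies each identity at all but an $O(\zeta)$ fraction of the points. After substituting $Z$, each identity is polynomial of individual degree below $7h$. A nonzero such polynomial vanishes on only an $O(\zeta)$ fraction of the points. For small $\zeta$, therefore, $Z$ is the unique solution of Eqn. (8).

The same argument applies to $z'$. So $z$ and $z'$ are $O(\zeta)$-close, which contradicts $\rho>1-2\nu\zeta$ once $C_\nu$ is large enough.

In both cases $\omega=\Omega_\nu(\rho)$. There are at least $|\mathbb F|^{\nu-2}$ planes, so $\Omega_\nu(|\Delta|/|\mathbb F|^2)$ of them detect. $\square$

### B.2 Reducing the alphabet

**Lemma 5** *The system of Lemma 4 can be converted in polynomial time into one with alphabet size 4, arity at most 3, degree $O(t^2)$, and $O_\nu(Nt^4)$ variables and constraints. The new system is $\Omega(t^{-6})$-rigid, and its solutions correspond bijectively to the old ones.*

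*Proof* Encode the old variables in binary. After increasing $t$ by a constant factor, we may assume that each constraint circuit is connected, has fan-in at most two, and has at most $t$ gates. It has one input gate for each bit of its variables and rejects invalid encodings.

For each old constraint $c$ and each input bit $b$ of $c$, make a copy $(c,b)$ of its circuit. Each gate of each copy is a new variable with two bits, a *value* and a *tag*. Impose the following constraints.

- Each non-input gate has the correct value and the same tag as its predecessors.
- Each output gate has value 1.
- In copy $(c,b)$, the input gate for $b$ has tag equal to its value.
- Any two input gates that read the same old bit have equal values.

The size bounds and the bijection follow directly.

Take a discord $(\Delta,z,z')$ detected by $u$ new constraints. We use one observation repeatedly. Suppose a constraint forces two bits to be equal and does not detect. If one bit differs between $z$ and $z'$, then the other also belongs to a variable of $\Delta$ and takes the same two values.

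Call an old constraint *dirty* if a detecting constraint involves one of its copies. Call an old variable dirty if it lies in a dirty constraint. There are at most $2tu$ dirty variables. An old bit is *split* if some input gate that reads it has different values in $z$ and $z'$. Let $\Delta_0$ be the set of old variables that are not dirty and have a split bit.

Let $b$ be a split bit of $i\in\Delta_0$, and let $c$ contain $i$. The difference passes to the input gate for $b$ in copy $(c,b)$, then to its tag, and then to every tag of that copy. Call this copy *live*. It lies entirely in $\Delta$, so its inputs give two satisfying tuples of $c$. By the equality constraints, live copies agree on shared bits. They therefore define a discord on $\Delta_0$ in the old system.

If $c$ meets $\Delta_0$ and has no dirty variable, the two tuples of a live copy agree outside $\Delta_0$. Such a constraint does not detect. Hence $|\Delta_0|/t\le2t^2u$.

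Finally, suppose a gate in a copy of $c$ lies in $\Delta$, and $c$ has no dirty variable. A differing tag propagates to the distinguished input. A differing value propagates backward to some input. Either way $c$ has a split bit, so it meets $\Delta_0$. Each old variable lies in at most $t$ constraints, each with at most $t^2$ new variables. Thus $|\Delta|\le t^3(|\Delta_0|+2tu)\le4t^6u$. $\square$

### B.3 Wiring

Let the system of Lemma 5 be $\lambda$-rigid with degree $D$. We place it on a bipartite *host* graph. Each variable and each constraint receives a *wire*, which is a connected set of at most $w$ nodes.

(a) The host is an $\ell\times\ell$ grid, where $\ell$ is the larger of the numbers of variables and constraints. Variables receive distinct rows and constraints receive distinct columns. Here $w=\ell$.

(b) The host is the incidence graph of the system. A constraint's wire is its own node. A variable's wire is its node together with its neighbors. Here $w=D+1$.

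In both hosts, a constraint's wire meets the wire of each of its variables. Each node lies on at most four wires.

A *state* of a node assigns a value to each variable wire through it and a satisfying tuple to each constraint wire through it. These must agree whenever the variable belongs to the constraint. Each node has at least one state and at most $A=O(1)$ states.

An edge is *satisfied* if its two states agree on every wire that contains both ends. State assignments that satisfy all edges correspond bijectively to solutions. An edge $ij$ *separates* state assignments $a,b$ if $(a_i,a_j)\ne(b_i,b_j)$ and at least one of them fails to satisfy it.

**Lemma 6** *If $u$ edges separate $a$ and $b$, then $a$ and $b$ differ on at most $16wD^2u/\lambda$ nodes.*

*Proof* Call a wire dirty if it contains both ends of a separating edge. At most $4u$ wires are dirty.

Suppose a wire is not dirty, and its contents under $a$ and $b$ differ at some node. The incident edges within the wire do not separate, so both assignments satisfy them. By connectivity, the wire is constant under each assignment, with two different contents. Call such a wire *split*. Every other non-dirty wire has the same content under $a$ and $b$ at each node.

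The split variable wires define a discord on a set $\Delta$. Consider a constraint that meets $\Delta$, such that neither its wire nor any of its variables' wires is dirty. Its wire meets a split variable wire and so is split. Its two satisfying tuples extend the discord and agree outside $\Delta$, so it does not detect. Hence $\lambda|\Delta|\le4Du$.

Every split constraint has a split or dirty variable. So at most $(D+1)(|\Delta|+4u)\le16D^2u/\lambda$ wires are split or dirty. Every node where $a$ and $b$ differ lies on one of them. $\square$

### B.4 From states to images

*Proof of Theorem 2* Give each host node $i$ one real parameter $p_i$, and number its states $0,\dots,A_i-1$. Let $\bar p_i$ be $p_i$ clipped to $[0,A_i-1]$. We first prescribe the pixel values and then realize them by a warp.

**Pixels.** Each node has three pixels, with values

$$p_i-\bar p_i,\qquad \operatorname{dist}(\bar p_i,\mathbb Z),\qquad \operatorname{dist}(\bar p_i-\tfrac14,\mathbb Z)-\tfrac14.$$

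As $\bar p_i$ increases by one, the last two values travel once around a square at speed $\sqrt2$. A chord of a square is at least half the shorter arc. So these two pixels contribute at least $\frac12\operatorname{dist}(\bar p_i-\bar q_i,\mathbb Z)^2$ to $\|I_{\mathbf p}-I_{\mathbf q}\|^2$.

For an edge $ij$, let $\Phi_{ij}$ be zero on satisfied pairs of states and take distinct values in $\{1,\dots,A^2\}$ on the other pairs. Extend it by bilinear interpolation. For $\alpha\in\{1,2,3\}$, let $s_\alpha$ be the staircase that rises linearly from $y$ to $y+1$ on $[y+\frac{\alpha-1}3,\,y+\frac\alpha3]$, for each integer $y$, and is flat elsewhere. The edge has nine pixels, with values

$$\Phi_{ij}\big(s_\alpha(\bar p_i),s_{\alpha'}(\bar p_j)\big),\qquad\alpha,\alpha'\in\{1,2,3\}.$$

All pixels vanish at the integer vector that encodes the solution. We take the zero image as the test image, and $r_0=Ad$. Rounding an estimate within $1/3$ recovers that vector.

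**The Lipschitz condition.** Each pixel is an $O(1)$-Lipschitz function of at most two parameters, and each parameter affects $O(D)$ pixels. Thus $\|I_{\mathbf p}-I_{\mathbf q}\|^2\le O(D)\|\mathbf p-\mathbf q\|^2$.

For the other direction, fix $\mathbf p$ and $\mathbf q$. The open ramps of the three staircases are disjoint. So for each $i$ there is $\alpha_i$ such that $a_i=s_{\alpha_i}(\bar p_i)$ and $b_i=s_{\alpha_i}(\bar q_i)$ are both integers.

If an edge $ij$ separates $a$ and $b$, its pixel $(\alpha_i,\alpha_j)$ differs by at least 1 between the two images. By Lemma 6, at most $(16wD^2/\lambda)\|I_{\mathbf p}-I_{\mathbf q}\|^2$ nodes have $a_i\ne b_i$. At each of them $|\bar p_i-\bar q_i|\le A$.

If $a_i=b_i$, then $\bar p_i$ and $\bar q_i$ lie on the same flat piece, which has length $2/3$. Hence $|\bar p_i-\bar q_i|\le2\operatorname{dist}(\bar p_i-\bar q_i,\mathbb Z)$, and the second and third node pixels control this quantity. The first node pixel controls the clipped-off part. Summing,

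$$\|\mathbf p-\mathbf q\|^2\le O(wD^2/\lambda)\,\|I_{\mathbf p}-I_{\mathbf q}\|^2.$$

So Eqn. (2) holds, with computable constants and $\kappa^2=O(wD^3/\lambda)$.

**The warp.** Place the pixels at distinct integer points. Let $\psi_i$ be a sum of small disjoint $C^1$ bumps, equal to 1 at the pixels that read $p_i$ and 0 at all other pixels. Set $\mathbf b_i=\varsigma\psi_i\mathbf e_1$ on one side of the host's bipartition and $\mathbf b_i=\varsigma\psi_i\mathbf e_2$ on the other. Take $\varsigma$ to be a small constant multiple of $1/r_0$.

For $\mathbf p\in P$, the displacement field is then bounded by $1/4$ and has Lipschitz constant below 1. So the warp is a diffeomorphism. A node pixel moves by $\varsigma p_i$ along one axis. An edge pixel moves by $\varsigma(p_i,p_j)$, with its ends listed in the order of the bipartition.

The squares of half-side $1/4$ around the pixels are disjoint. Define $T$ on each of them to be the prescribed function of the displacement, and extend it continuously between them. Each square needs $O(1)$ rational bilinear pieces. This realizes Eqn. (1).

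**Sizes.** By Lemmas 4 and 5, $D$ and $1/\lambda$ are $O_\nu(N^{O(1/\nu)})$, and the system has $O_\nu(N^{1+O(1/\nu)})$ variables and constraints. The constants in the exponents are absolute.

In host (a), each pixel reads one site or two adjacent sites, so $d_0=0$ and $m=1$. Both $\ell$ and $\kappa^2$ are $O_\nu(N^{1+O(1/\nu)})$. In host (b), $d=O_\nu(N^{1+O(1/\nu)})$ and $\kappa=O_\nu(N^{O(1/\nu)})$. Taking $\nu$ large in terms of $\delta$ completes the proof. $\square$
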